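\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{An Elementary Derivation of the Local Bahadur Slope of Tests Based on Too-Lin Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Milo\v sevi\'c's formula for the local exact Bahadur slope of the uniformity tests based on the Too-Lin characterization. No large deviation theorem is assumed and no extremal problem is solved. The behaviour of the rate function at zero is read off from Taylor's formula for $x\ln x$, and its continuity from the parallelogram law. The alternatives need only be differentiable in $L^1$ at the null hypothesis.
\end{abstract}

{\small keywords: testing uniformity, exact Bahadur slope, degenerate $U$-statistics, large deviations.

MSC(2010): 60F10, 62G10, 62G20, 62G30}

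\section{Introduction}

Goodness-of-fit tests are often built from a property that characterizes the null distribution; see the survey \cite{survey}. Too and Lin \cite{tooLin} characterized the uniform law by a relation between moments of order statistics, and Milo\v sevi\'c \cite{milosevic} turned it into a family of weakly degenerate $U$-statistics $T_n^{(m)}$. Her main result, \cite[Theorem 3.1]{milosevic}, expresses their local exact Bahadur slope through the largest eigenvalue of an integral operator.

The proof in \cite{milosevic} follows \cite{metron} and rests on the large deviation theorem of Nikitin and Ponikarov \cite{nikiponi}, where the difficulty lies. That theorem is still the tool used for such slopes; see \cite{bg}, where it is quoted for operators with a simple largest eigenvalue. In the underlying method, a Sanov-type theorem leads to a constrained minimization of the Kullback-Leibler distance. The nonlinear Euler-Lagrange equation of this problem is then solved in series, using implicit operator theorems and branching theory (see \cite{nikitin79}, \cite{nikitinBook} and, for non-degenerate kernels, \cite[Section 3]{nikitinKS}). Related results by other methods include local limits of large deviation probabilities of quadratic statistics \cite{jk} and moderate deviations of $U$-statistics \cite{es}. An exact slope, however, also calls for the existence and continuity of the rate at a fixed threshold.

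Here we replace the analysis of the extremal problem by two observations. First, a density at small Kullback-Leibler distance $K$ from the uniform one has the form $1+v$ with $\|v\|_2^2\le 2K$, up to an $L^1$ error of at most $2K$. This gives the sharp constant at once. Second, the expectation of $T_n^{(m)}$ is a squared Hilbert norm, so one of the two changes of variable $x\mapsto x\pm\varepsilon x(1-x)$ increases it. This gives the continuity. We do not need the existence of a minimizer, the simplicity of the eigenvalue, the limiting null distribution, or formulas for the projections of the kernel. Beyond calculus and basic integration theory, we use only the law of large numbers and the variational description of the largest eigenvalue. The series method also yields higher order terms of the rate function. They play no role in the theorem and we do not obtain them.

Several ingredients are borrowed. Identity \eqref{norm} below is the classical reason for the Too-Lin characterization. Splitting a density of small entropy into an $L^2$ part and a smaller $L^1$ part is a known device in kinetic theory \cite{bgl} and in moderate deviations \cite{bdg}. Step 3 of the proof is the standard argument for Sanov's theorem (see \cite{hoadley}, \cite{dz}), written out for our statistic. What we add is the use of the splitting in Step 1 and the continuity argument of Step 2.

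Section \ref{sec:char} introduces the statistics and derives the properties of their expectation. Section \ref{sec:slope} contains the theorem, its proof, and a comparison of regularity conditions.

\section{Characterization and Test Statistics}\label{sec:char}

Write $X_{(k),m}$ for the $k$th smallest of $m$ i.i.d. observations. The tests are motivated by the following result of \cite{tooLin}, which our proof does not assume.

\begin{theorem}
Let $1\le k\le m$ and $EX_{(k),m}^2<\infty$. The observations are uniform on $[0,1]$ exactly when
\begin{equation*}
EX^2_{(k),m}-\frac{2k}{m+1}EX_{(k+1),m+1}+\frac{k(k+1)}{(m+1)(m+2)}=0.
\end{equation*}
\end{theorem}

Fix $m\ge1$. The statistic of \cite{milosevic} is the unbiased estimator of the left-hand side for $k=1$, namely
\begin{equation*}
T_n=T_n^{(m)}=\binom{n}{m+1}^{-1}\sum_{i_1<\dots<i_{m+1}}\Phi_m(X_{i_1},\dots,X_{i_{m+1}}),
\end{equation*}
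and uniformity is rejected for large $|T_n|$. If $x_{(1)}\le x_{(2)}$ are the two smallest arguments, the symmetrized kernel is
\begin{equation*}
\Phi_m(x_1,\dots,x_{m+1})=\frac{m x_{(1)}^2+x_{(2)}^2}{m+1}-\frac{2x_{(2)}}{m+1}+\frac{2}{(m+1)(m+2)}.
\end{equation*}
It is bounded and Lipschitz on $[0,1]^{m+1}$.

All densities below are probability densities on $[0,1]$, all integrals are over $[0,1]$, and $C$ denotes constants that depend only on $m$. For a sample with density $g$ put $b(g)=E_gT_n$. Only a fraction $O(1/n)$ of the pairs of summands of $T_n$ share an observation. Hence $\mathrm{Var}_g\,T_n=O(1/n)$, and $T_n\to b(g)$ in probability.

Let $Q$ be the quantile function of $g$, let $w(y)=m(1-y)^{m-1}$, and let $\|\cdot\|_w$ be the norm of $L^2(w(y)dy)$. In uniform samples $X_{(1),m}$ has density $w(y)$ and $X_{(2),m+1}$ has density $(m+1)yw(y)$. Since $\int y^2w(y)dy=2/((m+1)(m+2))$, we get
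\begin{equation}\label{norm}
b(g)=\int\big(Q^2(y)-2yQ(y)+y^2\big)w(y)\,dy=\|Q-\mathrm{id}\|_w^2 .
\end{equation}
Thus $b(g)\ge0$, with equality only for the uniform density $g=1$.

Let $\phi_m(s)$ and $\phi_m^*(s,t)$ be the first and second projections of $\Phi_m$, that is, its integrals over all but one and all but two of the variables. For $u\in L^1$ define
\begin{equation*}
Su(t)=\int\phi_m^*(s,t)u(s)\,ds,\qquad B(u)=\iint\phi_m^*(s,t)u(s)u(t)\,ds\,dt .
\end{equation*}
As $\phi_m^*$ is bounded and symmetric,
\begin{equation}\label{Bcont}
|B(u)-B(v)|\le C\|u-v\|_1\|u+v\|_1 .
\end{equation}

Put $\kappa=\binom{m+1}{2}$. If $1+u$ is a density, then $\|u\|_1\le2$. Multiplying out $\prod_i(1+u(x_i))$ and integrating against $\Phi_m$, we find
\begin{equation*}
b(1+u)=(m+1)\int\phi_mu+\kappa B(u)+R,\qquad |R|\le C\|u\|_1^3 .
\end{equation*}
The function $\phi_m$ is bounded and $\int\phi_m=b(1)=0$, so we may take $u=-\varepsilon\phi_m$ with small $\varepsilon>0$. Then $b\ge0$ forces $\phi_m=0$. Consequently $S1=0$, and for every density $1+u$
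\begin{equation}\label{expansion}
|b(1+u)-\kappa B(u)|\le C\|u\|_1^3 .
\end{equation}
Replacing $u$ by $\varepsilon u$ shows that $B(u)\ge0$ for bounded $u$ with zero integral. By $S1=0$ and \eqref{Bcont}, we have $B\ge0$ on all of $L^1$.

The form $B$ is not zero. Indeed, let
\begin{equation*}
p(x)=x(1-x),
\end{equation*}
and take the distribution function $G(x)=x+\varepsilon p(x)$. The substitution $y=G(x)$ in \eqref{norm} gives $b(1+\varepsilon p')\sim\varepsilon^2\|p\|_w^2$ as $\varepsilon\to0$, so $B(p')>0$ by \eqref{expansion}. Therefore the compact self-adjoint operator $S$ on $L^2[0,1]$ has a largest eigenvalue $\nu_1=\nu_1^{(m)}>0$, and
\begin{equation}\label{rayleigh}
B(v)\le\nu_1\|v\|_2^2,\qquad v\in L^2 .
\end{equation}
Fix an eigenfunction $\psi$ for $\nu_1$ with $\|\psi\|_2=1$. It is bounded because $\psi=S\psi/\nu_1$, and $\int\psi=0$ because $S1=0$.

\section{Local Bahadur Slope}\label{sec:slope}

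We recall the notion involved (see \cite{bahadur}, \cite{nikitinBook}). Let $P_0$ refer to uniform samples and put $\ell_n(t)=P_0(|T_n|\ge t)$. The attained level of the test is $\ell_n(|T_n|)$. The exact slope at an alternative $g$ is the limit in $P_g$-probability of $-2n^{-1}\ln\ell_n(|T_n|)$. Suppose that
\begin{equation}\label{ld}
\lim_{n\to\infty}n^{-1}\ln\ell_n(t)=-f(t)
\end{equation}
on an open interval containing $b(g)$, with $f$ continuous there. Then the exact slope exists and equals $2f(b(g))$. Indeed, for each $\delta>0$ the attained level lies between $\ell_n(b(g)+\delta)$ and $\ell_n(b(g)-\delta)$ with probability tending to one.

We consider alternative densities $g(x;\theta)$, $0\le\theta\le\theta^\star$, that are uniform for $\theta=0$ only, and such that for some $h\in L^1$
\begin{equation}\label{diff}
\|g(\cdot\,;\theta)-1-\theta h\|_1=o(\theta),\qquad\theta\to0 .
\end{equation}
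This covers the regular families of \cite{milosevic}, with $h(x)=g'_\theta(x;0)$; see Section \ref{sec:reg}.

\subsection{Statistic $T_n^{(m)}$}

The following is Theorem 3.1 of \cite{milosevic}, under condition \eqref{diff}.

\begin{theorem}\label{main}
For every $m\ge1$ and every family of alternatives as above, the exact slope $c_T(\theta)$ of the test based on $|T_n^{(m)}|$ exists for all small $\theta>0$, and
\begin{equation*}
c_T(\theta)=\lambda_1^{(m)}\Big|\int_0^1\!\!\int_0^1h(s)h(t)\phi_m^*(s,t)\,ds\,dt\Big|\,\theta^2+o(\theta^2),\qquad\theta\to0,
\end{equation*}
where $\lambda_1^{(m)}=1/\nu_1^{(m)}$.
\end{theorem}

\textbf{Proof.} Let $K(g)=\int g\ln g$ be the Kullback-Leibler distance from $g$ to the uniform density, and define
\begin{equation*}
f(t)=\inf\{K(g):\ b(g)\ge t\},\qquad t\ge0 .
\end{equation*}
This function is nondecreasing and $f(0)=0$. Put $t_0=\|p\|_w^2/4$.

\medskip
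\emph{Step 1: $f(t)\sim t/(2\kappa\nu_1)$ as $t\to0$.}
For small $\varepsilon$ the function $1+\varepsilon\psi$ is a density. It satisfies $K(1+\varepsilon\psi)\sim\varepsilon^2/2$ and, by \eqref{expansion}, $b(1+\varepsilon\psi)\sim\kappa\nu_1\varepsilon^2$. Choosing the least $\varepsilon>0$ with $b(1+\varepsilon\psi)=t$, we get
\begin{equation}\label{upper}
f(t)\le(1+o(1))\,\frac{t}{2\kappa\nu_1}.
\end{equation}

For the opposite bound, Taylor's formula gives, for $z\ge-1$ and some $\xi$ between $0$ and $z$,
\begin{equation*}
(1+z)\ln(1+z)-z=\frac{z^2}{2(1+\xi)}\ge\frac{z^2}{2(1+|z|)} .
\end{equation*}
Given a density $g=1+u$, set $v=u/(1+|u|)$. Then $v^2\le|u-v|=u^2/(1+|u|)$. Since $\int u=0$, it follows that
\begin{equation}\label{split}
\|v\|_2^2\le\|u-v\|_1\le2K(g).
\end{equation}
If $K(g)\le1$, both $\|v\|_1$ and $\|u\|_1$ are therefore at most $4K(g)^{1/2}$. Now \eqref{expansion}, \eqref{Bcont} and \eqref{rayleigh} yield
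\begin{equation*}
b(g)\le\kappa B(v)+CK(g)^{3/2}\le2\kappa\nu_1K(g)+CK(g)^{3/2}.
\end{equation*}
For small $t$ we have $f(t)<1$ by \eqref{upper}. Letting $K(g)$ approach $f(t)$ among densities with $b(g)\ge t$, we obtain $t\le2\kappa\nu_1f(t)+Cf(t)^{3/2}$. The last term is $O(t^{3/2})$ by \eqref{upper}, which proves the claim.

\medskip
\emph{Step 2: $f$ is finite and continuous on $[0,t_0)$.}
Let $0\le s<t<t_0$ and $\varepsilon=\sqrt{(t-s)/t_0}<1$. It suffices to show that
\begin{equation}\label{modulus}
f(t)\le f(s)-\ln(1-\varepsilon).
\end{equation}
Take a density $g$ with $b(g)\ge s$. If $b(g)\ge t$, then $f(t)\le K(g)$. Suppose that $b(g)<t$, and let $X$ have density $g$ and quantile function $Q$. The maps $\tau_\pm(x)=x\pm\varepsilon p(x)$ are smooth increasing bijections of $[0,1]$ with $\tau_\pm'\ge1-\varepsilon$. The densities $g_\pm$ of $\tau_\pm(X)$ satisfy $g_\pm(\tau_\pm(x))=g(x)/\tau_\pm'(x)$, so
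\begin{equation*}
K(g_\pm)=K(g)-E\ln\tau_\pm'(X)\le K(g)-\ln(1-\varepsilon).
\end{equation*}
Their quantile functions are $Q\pm\varepsilon p(Q)$. Since $|p'|\le1$, identity \eqref{norm} gives $\|p(Q)\|_w\ge\|p\|_w-\sqrt{b(g)}\ge\sqrt{t_0}$. By \eqref{norm} and the parallelogram law,
\begin{equation*}
\frac{b(g_+)+b(g_-)}{2}=b(g)+\varepsilon^2\|p(Q)\|_w^2\ge s+\varepsilon^2t_0=t .
\end{equation*}
Hence $b(g_+)\ge t$ or $b(g_-)\ge t$. In all cases $f(t)\le K(g)-\ln(1-\varepsilon)$, and the infimum over $g$ gives \eqref{modulus}.

\medskip
\emph{Step 3: relation \eqref{ld} holds for $0<t<t_0$.}
Divide $[0,1]$ into $r=\lceil\sqrt n\,\rceil$ equal cells and let $\hat g$ be the histogram density of the sample. One can draw from $\hat g$ by picking an index $i$ at random and then a uniform point in the cell of $X_i$. In $m+1$ independent draws an index is repeated with probability at most $\kappa/n$, and each point is within $1/r$ of its $X_i$. As $\Phi_m$ is bounded and Lipschitz, every sample satisfies
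\begin{equation*}
|T_n-b(\hat g)|\le\delta_n:=C/\sqrt n .
\end{equation*}
Because $b\ge0$, the event $|T_n|\ge t$ implies $b(\hat g)\ge t-\delta_n$, and so $K(\hat g)\ge f(t-\delta_n)$ for large $n$.

The histogram takes at most $(n+1)^r$ values. For each such value $g$, the product $\prod_ig(X_i)$ has $P_0$-mean one and equals $e^{nK(g)}$ on the event $\hat g=g$. Hence $P_0(\hat g=g)\le e^{-nK(g)}$, and
\begin{equation*}
\ell_n(t)\le(n+1)^re^{-nf(t-\delta_n)} .
\end{equation*}
By Step 2, $\limsup n^{-1}\ln\ell_n(t)\le-f(t)$.

Conversely, let $t<t'<t_0$ and $\eta>0$, and take $g$ with $b(g)\ge t'$ and $K(g)<\infty$. By the law of large numbers for $T_n$ and for $\ln g(X_i)$, the event
\begin{equation*}
A_n=\Big\{T_n\ge t,\ \ \prod_{i=1}^ng(X_i)\le e^{n(K(g)+\eta)}\Big\}
\end{equation*}
has $P_g(A_n)\to1$. On the other hand, $P_g(A_n)\le e^{n(K(g)+\eta)}\ell_n(t)$. Since $g$ and $\eta$ are arbitrary, $\liminf n^{-1}\ln\ell_n(t)\ge-f(t')$. Letting $t'\downarrow t$ and using Step 2 gives \eqref{ld}.

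\medskip
\emph{Step 4: the slope.}
Write $b(\theta)=b(g(\cdot\,;\theta))$. From \eqref{expansion}, \eqref{Bcont} and \eqref{diff},
\begin{equation*}
b(\theta)=\kappa B(h)\theta^2+o(\theta^2).
\end{equation*}
Together with \eqref{norm}, this shows that $0<b(\theta)<t_0$ for small $\theta>0$. By Steps 2 and 3 the exact slope exists for these $\theta$, and by Step 1
\begin{equation*}
c_T(\theta)=2f(b(\theta))=(1+o(1))\frac{b(\theta)}{\kappa\nu_1}=\frac{B(h)}{\nu_1}\,\theta^2+o(\theta^2).
\end{equation*}
As $B(h)\ge0$, this is the stated formula. \hfill$\Box$

\subsection{Regularity of the alternatives}\label{sec:reg}

In the class $\mathcal G$ of \cite{milosevic}, the density $g(x;\theta)$ has three continuous derivatives in $\theta$, which are absolutely integrable for $\theta$ near zero. For this class it is also stated there that $2K(g(\cdot\,;\theta))=I\theta^2+o(\theta^2)$, with finite Fisher information $I$. Condition \eqref{diff}, with $h=g_\theta'(\cdot\,;0)$, can be obtained in either of two ways.
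\begin{itemize}
\item If integrability is understood uniformly in $\theta$, as is usual when differentiating under the integral sign, Taylor's formula bounds the left-hand side of \eqref{diff} by $\frac12\theta^2\sup_{\vartheta\le\theta}\|g''_{\theta\theta}(\cdot\,;\vartheta)\|_1=O(\theta^2)$.
\item Without any uniformity, the bound $K(g(\cdot\,;\theta))=O(\theta^2)$ is enough. Apply \eqref{split} to $u_\theta=g(\cdot\,;\theta)-1$ and $v_\theta=u_\theta/(1+|u_\theta|)$. The functions $v_\theta/\theta$ are bounded in $L^2$ and tend to $h$ pointwise, hence in $L^1$ by Vitali's theorem. Moreover $\|u_\theta-v_\theta\|_1=O(\theta^2)$.
\end{itemize}

Some such requirement is necessarily part of the definition of $\mathcal G$: the formula can fail if the derivatives are only integrable for each $\theta$ separately. To see this, let $\rho$ be a smooth probability density on the real line supported in $[1,2]$, and put $g(x;0)=1$ and
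\begin{equation*}
g(x;\theta)=1-\theta+\rho(x/\theta),\qquad0<\theta\le1/4 .
\end{equation*}
This is smooth in $\theta$ for each $x$, and each derivative is bounded in $x$ for fixed $\theta$. Here $g'_\theta(x;0)=-1$ and $B(-1)=0$, so the formula would give $c_T(\theta)=o(\theta^2)$. But $\|g(\cdot\,;\theta)-1\|_1\le2\theta$, and $y-Q(y)=\theta(1-y)/(1-\theta)$ for $y\ge3\theta$. By \eqref{expansion} and \eqref{norm}, $b(\theta)$ has exact order $\theta^2$, and by Steps 1--3 so does the slope.

\end{document}
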